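\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dee}{\mathrm{d}}

\title{A counting proof of power law degree distributions\\ in random simple graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lee, Heaukulani, Ghahramani, James and Choi that a generalized random graph with truncated Bertoin--Fujita--Roynette--Yor (BFRY) weights has asymptotically independent, power law degrees.
By counting disjoint stars and applying Jensen's inequality once, we bound the joint probabilities of the degrees from below.
The limiting lower bounds sum to one, so they are the limits.
This yields the degree distribution and the independence together, under the original hypotheses.
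No generating functions, couplings, variance estimates or laws of large numbers are used.
\end{abstract}

\section{Introduction}

Many observed networks have a few nodes with a great many links, and a statistical model for such data should be able to produce heavy-tailed degrees.
A common device is to give every node a random weight and to link heavier nodes more often.
\citet{lee2017} built a Bayesian model of this kind from truncated BFRY weights.
Their main theorem says that its degrees are asymptotically independent and follow a power law with exponent in $(1,2)$.

The difficulty is that every link probability depends on the total weight of the graph, a random sum whose terms have infinite mean in the limit.
The original proof shows that this sum concentrates, and then analyzes the generating function of the degrees.

Here we prove the same theorem from one inequality, valid for finite graphs.
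Since probabilities sum to one, it is enough to bound them from below.
For a lower bound we may discard all inconvenient configurations without estimating them, and convexity lets us replace the total weight by a constant.

\section{Models for simple graphs}

Let $X=(X_{i,j})_{i,j\le n}$ be the adjacency matrix of an undirected graph without self links, and let $D_{n,i}:=\sum_{j\ne i}X_{i,j}$ be the degree of node $i$.
Given positive random weights $W:=(W_1,\dots,W_n)$, define the odds ratios
\begin{equation}
r_{i,j}:=W_iW_j/L,\qquad\text{where } L:=W_1+\dots+W_n .
\end{equation}
In the \emph{generalized random graph} \citep{britton2006,hofstad2017}, the entries $(X_{i,j})_{i<j}$ are conditionally independent given $W$, with
\begin{equation}\label{eq:edge}
\Pr\{X_{i,j}=x\mid W\}=\frac{r_{i,j}^{\,x}}{1+r_{i,j}},\qquad x\in\{0,1\}.
\end{equation}

\section{A generalized random graph with BFRY weights}

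Fix $\alpha\in(0,1)$ and put $c:=\alpha/\Gamma(1-\alpha)$.
The BFRY distribution \citep{bertoin2006} has density
\begin{equation}
f(w):=c\,w^{-1-\alpha}(1-e^{-w}),\qquad w>0 .
\end{equation}
(An integration by parts confirms that $\int f=1$.)
Mixing the Poisson distribution over $f$ gives the probability mass function
\begin{equation}\label{eq:q}
q(y):=\int_0^\infty \frac{w^ye^{-w}}{y!}\,f(w)\,\dee w,\qquad y=0,1,2,\dots
\end{equation}
Take any positive truncation levels $C_n$ such that
\begin{equation}\label{eq:C}
C_n\to\infty\quad\text{and}\quad C_n^\alpha/n\to0,\qquad\text{as }n\to\infty,
\end{equation}
and let $f_n$ be the density obtained by restricting $f$ to $(0,C_n]$ and renormalizing.
The result we prove is Theorem~3.1 of \citet{lee2017}, with its limits written out:

\begin{thm}\label{thm:main}
For each $n$, consider the generalized random graph whose $n$ weights are i.i.d.\ with density $f_n$.
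\begin{enumerate}
\item For every node $i$ and integer $y\ge0$, we have $\lim_{n\to\infty}\Pr\{D_{n,i}=y\}=q(y)$. Moreover, $q(y)\sim c\,y^{-1-\alpha}$ as $y\to\infty$.
\item For every $m$, the degrees $D_{n,1},\dots,D_{n,m}$ are asymptotically independent: for all integers $y_1,\dots,y_m\ge0$,
\begin{equation}\label{eq:joint}
\lim_{n\to\infty}\Pr\{D_{n,1}=y_1,\dots,D_{n,m}=y_m\}=\prod_{i=1}^m q(y_i).
\end{equation}
\end{enumerate}
\end{thm}

The complete proof is in Appendix~\ref{sec:proofs}.
Its only outside inputs are Jensen's inequality, dominated convergence and Stirling's formula.

\section{Related work}

There are two established routes to results like Theorem~\ref{thm:main}.
The first is due to \citet[Thm.~3.1]{britton2006}, who take the odds ratios $W_iW_j/n$, expand the logarithm of the generating function of the degrees, and control the remainder with the law of large numbers.
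\citet{lee2017} adapt this to truncated BFRY weights in five lemmas: a weak law for triangular arrays, an estimate of $\sum_jW_j^s/L^s$, a product formula for the generating function, an induction over its derivatives, and a conditional Poisson limit.
Independence takes a further computation.
The second route, in \citet[Ch.~6]{hofstad2017}, fixes the weights and couples each degree to a Poisson variable.
Independence then comes from another coupling, which deals with the links among the chosen nodes.

The first route can be shortened, since the continuity theorem for generating functions makes the induction unnecessary.
Even so, either route must do three things in the present model.
It must establish a Poisson approximation with an error term, show that the random error $\sum_jW_j^2/L^2$ vanishes (which means showing that $L$ is rarely small), and show that the links among the chosen nodes are negligible.
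Our proof has none of these steps.
In their place are the inequality $1+r\le e^r$, the convexity of $x\mapsto x^{-k}$, and a multinomial coefficient.

Mixed Poisson limits are also known for untruncated Pareto weights when a deterministic scale replaces $L$ \citep{avena2022,andreis2026}.
Those models have different limits, and the results do not cover Theorem~\ref{thm:main}.

The individual ideas that we use are classical.
Working with the odds ratios follows \citet{britton2006}.
Replacing $(1+r)^{-1}$ by $e^{-r}$ in \eqref{eq:edge} amounts to a comparison with the Poissonian graph of \citet{norros2006}; see \citet{janson2010} on the closeness of such models.
Counting the labelled copies of a neighborhood is a standard way to find local limits \citep[Ch.~2]{hofstad2024}.
The passage from lower bounds to convergence is the argument of \citet{scheffe1947}, and the closing evaluation of $q(y)$ is the same as in \citet{lee2017}.
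Our contribution is the inequality in Lemma~\ref{lem:stars}, which we have not seen elsewhere, and the observation that the theorem needs no other information about the graph.

\section{Future work}

Our derivation of \eqref{eq:joint} applies to any density $f$ on $(0,\infty)$, provided that $C_n\to\infty$ and $C_n/(n\,\EE[W_1])\to0$.
It would be interesting to carry it over to latent factor models, in which $r_{i,j}$ is multiplied by a random $A_{i,j}$ \citep[Sec.~5]{lee2017}.
We make no claim about that extension.
It requires some nondegeneracy assumption, since $A_{i,j}\equiv0$ gives the empty graph.

\appendix
\section{Proofs}\label{sec:proofs}

Fix $m\ge1$. For a vector $\mathbf y=(y_1,\dots,y_m)$ of nonnegative integers, write
\[
P_n(\mathbf y):=\Pr\{D_{n,1}=y_1,\dots,D_{n,m}=y_m\},
\]
and let $\mu_n:=\EE[W_1]$.
We start with the lower bound, which uses only that the weights are i.i.d.\ with values in $(0,C_n]$:

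\begin{lem}\label{lem:stars}
Let $k:=y_1+\dots+y_m$ and $s:=m+k$. For every $n>s$,
\begin{equation}\label{eq:lower}
P_n(\mathbf y)\ \ge\ \Bigl(\frac{n-s}{n+sC_n/\mu_n}\Bigr)^{k}\,
\prod_{i=1}^m\frac{\EE[W_1^{y_i}e^{-W_1}]}{y_i!}.
\end{equation}
\end{lem}

\begin{proof}
Choose disjoint sets $S_1,\dots,S_m\subseteq\{m+1,\dots,n\}$ of sizes $y_1,\dots,y_m$.
Let $A$ be the event that, for each $i\le m$, the set of neighbors of $i$ is exactly $S_i$.
Different choices give disjoint events, which have equal probability by symmetry, and on each of them the first $m$ degrees are $\mathbf y$.
Counting the choices,
\begin{equation}\label{eq:count}
P_n(\mathbf y)\ \ge\ \frac{(n-m)!}{(n-s)!\,\prod_i y_i!}\,\Pr(A)\ \ge\ \frac{(n-s)^k}{\prod_i y_i!}\,\Pr(A),
\end{equation}
where we may take $S_1\cup\dots\cup S_m=\{m+1,\dots,s\}$.

The event $A$ prescribes $X_{i,j}$ for exactly the pairs $i<j$ with $i\le m$.
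Also $\prod_{j>i}(1+r_{i,j})\le\exp\bigl(W_i\sum_{j>i}W_j/L\bigr)\le e^{W_i}$.
Hence, by \eqref{eq:edge},
\begin{equation}\label{eq:cond}
\Pr(A\mid W)
=\prod_{i=1}^m\frac{\prod_{j\in S_i}r_{i,j}}{\prod_{j>i}(1+r_{i,j})}
\ \ge\ L^{-k}\prod_{j=m+1}^{s}W_j\ \prod_{i=1}^m W_i^{y_i}e^{-W_i}.
\end{equation}
Replace $L$ on the right by its upper bound $L':=sC_n+\sum_{j>s}W_j$.
The factors are then independent, so taking expectations gives
\begin{equation}\label{eq:A}
\Pr(A)\ \ge\ \EE[(L')^{-k}]\ \mu_n^k\ \prod_{i=1}^m\EE[W_1^{y_i}e^{-W_1}].
\end{equation}
By Jensen's inequality, $\EE[(L')^{-k}]\ge(\EE[L'])^{-k}\ge(sC_n+n\mu_n)^{-k}$.
Together with \eqref{eq:count} and \eqref{eq:A}, this proves \eqref{eq:lower}.
\end{proof}

It remains to let $n$ grow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $f_n\ge f$ on $(0,C_n]$. Once $C_n\ge2$, it follows that
\[
\mu_n\ \ge\ c\int_{C_n/2}^{C_n}w^{-\alpha}(1-e^{-w})\,\dee w\ \ge\ \frac c4\,C_n^{1-\alpha}.
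\]
Thus $C_n/\mu_n=O(C_n^\alpha)=o(n)$ by \eqref{eq:C}, and for fixed $\mathbf y$ the first factor in \eqref{eq:lower} tends to $1$.
It also follows, for every $y\ge 0$, that
\[
\frac{\EE[W_1^{y}e^{-W_1}]}{y!}\ \ge\ \int_0^{C_n}\frac{w^ye^{-w}}{y!}\,f(w)\,\dee w\ \longrightarrow\ q(y).
\]
Lemma~\ref{lem:stars} therefore gives $\liminf_n P_n(\mathbf y)\ge Q(\mathbf y):=\prod_{i=1}^m q(y_i)$ for every $\mathbf y$.
Since $P_n$ and $Q$ both sum to one,
\[
\sum_{\mathbf y}|Q(\mathbf y)-P_n(\mathbf y)|
=2\sum_{\mathbf y}\max\{Q(\mathbf y)-P_n(\mathbf y),\,0\}\ \longrightarrow\ 0
\]
by dominated convergence, as each term of the last sum tends to $0$ and is at most $Q(\mathbf y)$.
This proves statement~2.
Taking $m=1$ and using symmetry gives $\Pr\{D_{n,i}=y\}\to q(y)$ for every node $i$.

Finally, for $y\ge1$, \eqref{eq:q} is a difference of two gamma integrals:
\[
q(y)=\frac{c}{y!}\int_0^\infty w^{y-\alpha-1}(e^{-w}-e^{-2w})\,\dee w
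=c\,\frac{\Gamma(y-\alpha)}{\Gamma(y+1)}\,(1-2^{\alpha-y}).
\]
By Stirling's formula, $q(y)\sim c\,y^{-1-\alpha}$ as $y\to\infty$, which completes statement~1.
\end{proof}

\end{document}
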